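# A Phase Transition in the Approximability of On-Policy Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DAgger is designed to find a policy with small imitation loss on the states that this policy itself visits. Its guarantee, however, scores each competitor on the states visited by the learner. We ask how well the original objective can be approximated. The answer depends on the number $\rho$ of further mistakes that one forced action can cost the best policy in the class. With two actions, horizon $T$ and polynomially many trajectories, the optimal approximation ratio tends to $1/(1-\rho)$ for $\rho<1$, is $\Theta(\sqrt{T/\log T})$ at $\rho=1$, and is $\Theta(T)$ for $\rho>1$. No-regret learning on the imitation loss already has ratio $\Omega(T)$ at $\rho=1/2$. We give a new reduction to online learning that is optimal for all $\rho\le1$. Below the threshold it returns a stationary policy. At the threshold it uses memory, and we show that this is necessary even though every competitor is stationary.

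## 1 INTRODUCTION

A learned controller determines the inputs on which it will be judged. Ross, Gordon and Bagnell (2011) therefore pose imitation learning as the problem
$$\min_{\pi\in\Pi}\ \mathbb E_{s\sim d_\pi}[\ell(s,\pi)],\tag{1}$$
where $d_\pi$ is the state distribution of $\pi$ and $\ell$ measures disagreement with an expert. Their algorithm, DAgger, finds a policy whose loss is at most about $\epsilon_N$, the smallest loss in $\Pi$ on the data collected during training.

This benchmark can be much larger than the value of (1). A good policy may avoid the states in which the expert is hard to predict. If the learner keeps entering those states, that policy is charged for mistakes it would never have had the occasion to make.

We show that one parameter determines how much of this gap can be closed in the worst case. Ross et al. measure how well the *expert* recovers from a wrong action. We take the same measurement on the *best policy in the class*, with imitation mistakes as the cost. We call the result $\rho$ the reproduction number. Our results give the following approximation ratios for (1) as $T$ grows.

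| | No regret on the imitation loss | Best possible |
|---|---|---|
| $\rho<1/2$ | $1/(1-2\rho)$ | $1/(1-\rho)$ |
| $1/2\le\rho<1$ | $\Omega(T)$ | $1/(1-\rho)$ |
| $\rho=1$ | $\Omega(T)$ | $\Theta(\sqrt{T/\log T})$ |
| $\rho>1$ | $\Omega(T)$ | $\Theta(T)$ |

Thus an error rate of $\epsilon$ in (1) leads to about $T\epsilon$, $T^{3/2}\epsilon$ or $T^2\epsilon$ mistakes, according as $\rho$ is below, at or above one. The lower bounds place no limit on computation or on the form of the returned policy.

Our algorithm changes DAgger in three ways. Each competitor is refunded $\rho$ whenever the learner overrules it. Actions are drawn from a truncated vote of the competitors. At $\rho=1$, the vote also shifts slightly during a trajectory toward the competitors that have been followed so far.

Section 2 defines the problem and examines earlier approaches. Section 3 presents the algorithm and its guarantees, Section 4 analyzes it, and Section 5 proves the lower bounds.

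## 2 PRELIMINARIES

A system with unknown Markov dynamics runs for $T$ steps and has $K$ actions. In state $s_t$ the learner sees an observation $x_t=x(s_t)$ and takes an action $a_t$. The expert's action is $y_t=\pi^*(s_t)$. A *policy* chooses $a_t$, possibly at random, from the observations and actions so far. It is *stationary* if its action distribution depends only on $x_t$. The competitors form a known finite class $\Pi$ of stationary deterministic policies, with $|\Pi|\ge2$. Write
$$M(\pi)=\mathbb E_\pi\sum_{t=1}^T I(a_t\ne y_t).$$
This is $T$ times the objective (1) for the 0-1 loss.

An algorithm runs $n$ training trajectories, in which it may see $y_t$ before acting. It then returns a policy $\hat\pi$, which must act without the expert and need not belong to $\Pi$.

For $h\in\Pi$, let $F^h_t(s,a)$ be the expected number of mistakes at steps $t+1,\dots,T$ if $a$ is taken in state $s$ at step $t$ and $h$ is followed afterwards. The **reproduction number** of $h$ is
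$$\rho(h)=\sup_{t,s,a}\ \big[F^h_t(s,a)-F^h_t(s,h(x(s)))\big],$$
where $s$ ranges over the states reachable at step $t$.

For example, consider sequence labeling with the previous predicted label as a feature. Suppose two runs of $h$ with different previous labels give different next labels with conditional probability at most $\kappa<1$. Then $\rho(h)\le\kappa+\kappa^2+\dots=\kappa/(1-\kappa)$.

For a trajectory and a number $\rho$, define the *refunded loss*
$$X(h)=\sum_{t=1}^T\big[I(h(x_t)\ne y_t)-\rho\,I(h(x_t)\ne a_t)\big].$$
Our upper bounds use the reproduction number only through the following form of the performance difference lemma (Kakade and Langford, 2002).

**Lemma 2.1.** *If $\rho(h)\le\rho$, then $\mathbb E_\sigma X(h)\le M(h)$ for every policy $\sigma$.*

*Proof.* Let $V_t(s)$ be the expected number of mistakes of $h$ at steps $t,\dots,T$ from state $s$, with $V_{T+1}=0$. Given the past through $a_t$, the mean of $V_{t+1}(s_{t+1})$ is
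$$F^h_t(s_t,a_t)\le V_t(s_t)-I(h(x_t)\ne y_t)+\rho I(h(x_t)\ne a_t).$$
Take expectations, sum over $t$, and use $\mathbb E V_1(s_1)=M(h)$. ∎

### 2.1 Supervised Approach

The standard argument behind the $T^2\epsilon$ bound (Ross and Bagnell, 2010; Foster et al., 2024) gives ratio $T$ for every $\rho$.

**Theorem 2.1.** *From $n$ expert trajectories one can find $\hat h\in\Pi$ with $\mathbb E M(\hat h)\le T\min_{h\in\Pi} M(h)+T\sqrt{\ln|\Pi|/(2n)}$.*

*Proof.* Let $e(h)$ be the probability that $h$ disagrees with the expert somewhere on an expert trajectory. The runs of $h$ and the expert can be coupled until the first mistake, so $e(h)\le M(h)\le Te(h)$. The empirical minimizer of $e$ has expected excess at most $\sqrt{\ln|\Pi|/(2n)}$. ∎

### 2.2 No-Regret Learning on the Imitation Loss

Given policies $\pi_1,\dots,\pi_N$, let
$$\bar M=\frac1N\sum_i M(\pi_i),\qquad E(h)=\frac1N\sum_i\mathbb E_{\pi_i}\sum_t I(h(x_t)\ne y_t).$$
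The DAgger reduction asks that $\bar M\le\min_hE(h)+\gamma$ for a small average regret $\gamma\ge0$. We first determine what this implies for (1).

**Theorem 2.2.** *If $\rho(h)\le\rho<1/2$, then $\bar M\le(M(h)+\gamma)/(1-2\rho)$. Conversely, for every $\rho\ge0$ there are problems with $|\Pi|=2$ and $\rho(h)\le\rho$ on which $\gamma\to0$ forces $\liminf \bar M/M(h)$ above any prescribed number smaller than $\sum_{t=0}^{T-1}\min(1,2\rho)^t$.*

*Proof.* We have $I(h(x_t)\ne a_t)\le I(h(x_t)\ne y_t)+I(a_t\ne y_t)$. Lemma 2.1 then gives $(1-\rho)E(h)-\rho\bar M\le M(h)$. Substituting $E(h)\ge\bar M-\gamma$ proves the first claim.

For the converse, fix $0<\xi<1/2$. The system starts *alive*. While it is alive, the expert plays 0 with probability $1/2+\xi$ and 1 otherwise, according to a fresh unobserved coin. Action 1 kills the system. Action 0 keeps it alive with probability $q=\min\{1,2\rho/(1+2\xi)\}$. Once it is dead, the expert and both competitors play 0. While it is alive, competitor $g$ plays 0 and competitor $h$ plays 1. Then
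$$M(h)=\tfrac12+\xi,\qquad \rho(h)\le q(\tfrac12+\xi)\le\rho,\qquad M(g)=(\tfrac12-\xi)\sum_{t=0}^{T-1}q^t.$$
Let $\delta$ be the average over $i$ of the probability that $\pi_i$ plays 1 while the system is alive. Then $2\xi\delta\le\bar M-E(g)\le\gamma$. Coupling each $\pi_i$ with $g$ gives $\bar M\ge M(g)-T\delta$. Let $\gamma\to0$, with $\xi$ sufficiently small. ∎

In this example, $g$ is the unique minimizer of the 0-1 loss in $\Pi$ under the state distribution of every policy. Mixing in the expert during data collection therefore does not help.

### 2.3 Other Approaches

Li and Zhang (2022, 2024) give oracle-efficient versions of DAgger for classification. They keep its hindsight benchmark.

Rohatgi et al. (2025) and Jiang et al. (2026) study approximation ratios for the Hellinger distance between trajectory distributions. The latter find a $\sqrt T$ barrier for proper learners. Hellinger distance saturates once a typical trajectory contains a mistake, so these results do not yield a comparable ratio for (1).

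Without further assumptions, competing with the best policy in a class can take exponentially many trajectories even with expert feedback (Jia et al., 2023). Positive results under misspecification assume policy completeness (Espinosa-Dice et al., 2025), realizability of the expert's values (Viano et al., 2026), or coverage and alignment between expert and reward (Zhang et al., 2026).

The closest idea to ours comes from performative prediction (Perdomo et al., 2020), where (1) is called the performative risk. Jagadeesan et al. (2022) bound the risk of an undeployed model from below by its loss on observed data minus a sensitivity term. The refunded loss is a sequential version of that bound. They use it to eliminate points of a net, at a cost that can be exponential in the dimension. We pass it to an online learner and obtain multiplicative guarantees from a number of trajectories proportional to $\ln|\Pi|$. To our knowledge, neither the threshold nor the optimal ratios have been identified before.

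## 3 OPTIMISTIC AGGREGATION

Our algorithm, OAgger (Optimistic Aggregation), maintains a distribution over $\Pi$. At each observation this gives a vote $p$, a distribution over actions. For $0<\lambda\le1$, the *truncated vote* is
$$m_a=\frac{(p_a-\tau)_+}{\lambda},\qquad\text{with }\tau\ge0\text{ chosen so that }\sum_am_a=1.\tag{2}$$
This is the sparsemax of $p/\lambda$ (Martins and Astudillo, 2016). Writing $e_a$ for the unit vector of action $a$, put
$$\Delta(a,b)=\langle e_a-m,\ e_b-p\rangle .$$

> **Algorithm 3.1: OAgger.** Parameters: $\rho\in[0,1]$, $\lambda\in(0,1]$, $\alpha\in[0,\frac12]$, $\eta>0$.
>
> *The policy $\pi_w$, for a distribution $w$ on $\Pi$.* Start each trajectory with $W(h)=1$ for all $h$. At step $t$:
> 1. Compute $p_b=\sum_{h:\,h(x_t)=b}w(h)W(h)$, and compute $m$ by (2).
> 2. Draw $a_t\sim m$.
> 3. Multiply each $W(h)$ by $1+\alpha\Delta(a_t,h(x_t))$.
>
> *Training.* Let $w_1$ be uniform. For $i=1,\dots,N$:
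> 1. Run $\pi_{w_i}$ once and obtain the expert's labels.
> 2. Set $f_i(h)=W(h)\,(T+X(h))$, using the final value of $W$.
> 3. Set $w_{i+1}(h)\propto w_i(h)e^{-\eta f_i(h)}$.
>
> Return $\hat\pi=\pi_{w_i}$ for a uniformly random $i\le N$.

The learning rate $\eta$ is specified in Section 4. When $\alpha=0$ we have $W\equiv1$ and the policy is stationary. The data are then those of DAgger, with the learner's action recorded next to the expert's.

**Theorem 3.1.** *Let $\rho<1$, $\alpha=0$, $\lambda=1-\rho$ and $N\ge8T^2\ln|\Pi|/(1-\rho)^2$. OAgger returns a stationary policy such that, for every $h\in\Pi$ with $\rho(h)\le\rho$,*
$$\mathbb E M(\hat\pi)\le\frac{M(h)}{1-\rho}+1.$$
*If (2) is replaced by a plurality vote and $N$ is four times as large, the policy is also deterministic and the bound is $2M(h)/(1-\rho)+1$.*

At $\rho=1$ the refund can cancel a competitor's loss entirely. This happens, for instance, when a tied vote is broken by a fair coin. The weights $W$ restore a positive gap. They estimate what would have happened if the learner had followed $h$ slightly more often.

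**Theorem 3.2.** *Let $\rho=1$, $1\le L\le T/4$, $\alpha=\sqrt{L/T}$, $\lambda=\alpha/(2K)$ and $N\ge32K^2T^3e^L\ln|\Pi|/L$. For every $h\in\Pi$ with $\rho(h)\le1$,*
$$\mathbb E M(\hat\pi)\le2K\sqrt{T/L}\;M(h)+1.$$

These bounds extend to task costs. Suppose one wrong action raises the expert's cost-to-go by at most $u$. Then the total cost satisfies $J(\pi)\le J(\pi^*)+uM(\pi)$ (Ross et al., 2011, Theorem 2.2), and the telescoping proof of this fact applies to policies with memory. If $\rho$ is unknown, one can run the algorithm on a grid of values and compare the results by validation.

**Optimality.** Fix an integer $\nu\ge6$. Let $R_T(\rho)$ be the infimum of all $R$ for which some algorithm using $T^\nu$ trajectories guarantees
$$\mathbb E M(\hat\pi)\le R\,M(h)+1$$
on every problem with $K=2$ and $|\Pi|\le2^T$, for every $h\in\Pi$ with $\rho(h)\le\rho$. Our main result is the following.

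**Theorem 3.3.** *For fixed $\rho$, as $T\to\infty$,*
$$R_T(\rho)=\begin{cases}\dfrac{1+o(1)}{1-\rho}&\text{if }\rho<1,\\[2mm] \Theta\big(\sqrt{T/\log T}\big)&\text{if }\rho=1,\\[1mm] \Theta(T)&\text{if }\rho>1.\end{cases}$$
*Uniformly over $\rho\in[0,1]$, we have $1/R_T(\rho)=\Theta\big(1-\rho+\sqrt{(\log T)/T}\big)$. If the returned policy must be stationary, the ratio at $\rho=1$ is $\Omega(T/\log^2T)$.*

The implied constants may depend on $\nu$.

## 4 THEORETICAL ANALYSIS

We show that the online loss $f_i$, after subtracting $T$, has two properties in expectation. For a competitor with $\rho(h)\le\rho$, it is at most that competitor's own number of mistakes. For the learner, it is at least $\lambda$ times the learner's number of mistakes. A regret bound then gives ratio $1/\lambda$.

### 4.1 Online Learning

The update of $w_i$ is Hedge (Freund and Schapire, 1997), applied to importance-weighted losses as in Auer et al. (2002). For arbitrary nonnegative losses and every $h\in\Pi$, it satisfies (Hazan, 2016, Chapter 1)
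$$\sum_{i=1}^N\big(\langle w_i,f_i\rangle-f_i(h)\big)\le\frac{\ln|\Pi|}{\eta}+\frac\eta2\sum_{i=1}^N\langle w_i,f_i^2\rangle.\tag{3}$$
Indeed, $e^{-z}\le1-z+z^2/2$ for $z\ge0$, so $\ln\langle w_i,e^{-\eta f_i}\rangle\le-\eta\langle w_i,f_i\rangle+\frac{\eta^2}2\langle w_i,f_i^2\rangle$. The left sides sum to at least $-\ln|\Pi|-\eta\sum_if_i(h)$.

### 4.2 Guarantees for OAgger

For any distributions $m$ and $p$,
$$\Delta(a,b)\ge-2,\quad\sum_am_a\Delta(a,b)=0,\quad\sum_bp_b\Delta(a,b)=0,\quad\sum_am_a\Delta(a,b)^2\le1.\tag{4}$$
The last sum is the variance under $m$ of the coordinates of $e_b-p$, which lie in $[-1,1]$. By the first and third facts, $w(h)W(h)$ remains a probability distribution, so the algorithm is well defined.

It also follows that $m_ap_b(1+\alpha\Delta(a,b))$ is a joint distribution with marginals $m$ and $p$. Its mass on the diagonal is $\langle m,p\rangle+\alpha\Gamma$, where $\Gamma=\sum_am_ap_a\Delta(a,a)$.

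**Lemma 4.1.** *The inequality*
$$1-p_y-\rho\big(1-\langle m,p\rangle-\alpha\Gamma\big)\ \ge\ \lambda(1-m_y)\tag{5}$$
*holds for every vote $p$ and action $y$ in each of the following cases:*

1. *$\rho<1$, $\alpha=0$, $\lambda=1-\rho$, and $m$ is the truncated vote.*
2. *$\rho<1$, $\alpha=0$, $\lambda=(1-\rho)/2$, and $m=e_a$ for a maximizer $a$ of $p_a$.*
3. *$\rho=1$, $0<\alpha\le1/2$, $\lambda=\alpha/(2K)$, and $m$ is the truncated vote.*

*Proof.* For the truncated vote, $p_a\le\tau+\lambda m_a$, with equality on the support of $m$. Let $k$ be the size of this support. Then
$$\langle m,p\rangle=\tau+\lambda\|m\|_2^2,\qquad k\tau\le1-\lambda\le K\tau.$$

*Case 1.* Inequality (5) reads $(1-\lambda)\langle m,p\rangle\ge p_y-\lambda m_y$. The right side is at most $\tau$. Since $\|m\|_2^2\ge1/k$, the left side is at least $(1-\lambda)\tau+\lambda(1-\lambda)/k\ge\tau$.

*Case 2.* Since $p_a\ge p_y$, the left side of (5) is at least $(1-\rho)(1-p_y)$. This is nonnegative, and it is at least $(1-\rho)/2$ when $y\ne a$.

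*Case 3.* For $a$ in the support of $m$,
$$\Delta(a,a)=(1-m_a)(1-p_a)+\sum_{b\ne a}m_bp_b\ \ge\ (1-m_a)(1-p_a+\tau)\ \ge\ (1-m_a)(1-\lambda).$$
Also $p_a\ge\tau\ge(1-\lambda)/K$. As $\lambda\le1/8$, we obtain
$$\alpha\Gamma\ge2\lambda(1-\lambda)^2(1-\|m\|_2^2)\ge\lambda(1-\|m\|_2^2).$$
The left side of (5) is therefore $\langle m,p\rangle+\alpha\Gamma-p_y\ge\tau+\lambda-p_y\ge\lambda(1-m_y)$. ∎

**Lemma 4.2.** *In each case of Lemma 4.1, the loss $f$ computed from one run of $\pi_w$ satisfies:*

* *(a) $\mathbb Ef(h)\le T+M(h)$ whenever $\rho(h)\le\rho$;*
* *(b) $\mathbb E\langle w,f\rangle\ge T+\lambda M(\pi_w)$;*
* *(c) $f(h)\ge0$ and $\mathbb Ef(h)^2\le4T^2e^{\alpha^2T}$ for every $h\in\Pi$.*

*Proof.* Let $W_t(h)$ be the weight after step $t$.

(a) Define a policy $\sigma_h$ that computes $p$, $m$ and the weights from its history exactly as $\pi_w$ does, but takes action $a$ with probability $m_a(1+\alpha\Delta(a,h(x_t)))$. By (4) this is a distribution. The likelihood ratio of a trajectory under $\sigma_h$ relative to $\pi_w$ is $W_T(h)$. Hence $\mathbb Ef(h)=T+\mathbb E_{\sigma_h}X(h)$, and Lemma 2.1 applies.

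(b) By (4), each $W_t(h)$ is a martingale with respect to the history of states and actions, and $\sum_hw(h)W_T(h)=1$. Therefore
$$\mathbb E\langle w,f\rangle=T+\sum_{t=1}^T\mathbb E\sum_hw(h)W_t(h)\big[I(h(x_t)\ne y_t)-\rho I(h(x_t)\ne a_t)\big].$$
Condition on the history through $s_t$, which fixes $p$, $m$ and $y_t$. Grouping the competitors by $b=h(x_t)$, the $t$-th term becomes
$$\sum_{a,b}m_ap_b(1+\alpha\Delta(a,b))\big[I(b\ne y_t)-\rho I(b\ne a)\big].$$
This is the left side of (5) with $y=y_t$. It is thus at least $\lambda$ times the conditional probability of a mistake at step $t$.

(c) Since $\rho\le1$, we have $0\le T+X(h)\le2T$. By (4), each step multiplies $\mathbb EW_t(h)^2$ by at most $1+\alpha^2$. ∎

*Proof of Theorems 3.1 and 3.2.* Put $S=2Te^{\alpha^2T/2}$ and $\eta=S^{-1}\sqrt{2\ln|\Pi|/N}$. Take expectations in (3), applying Lemma 4.2 conditionally on each $w_i$. This gives
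$$\lambda\,\mathbb EM(\hat\pi)\le M(h)+S\sqrt{2\ln|\Pi|/N}.$$
The last term is at most $\lambda$ once $N\ge8T^2e^{\alpha^2T}\ln|\Pi|/\lambda^2$. Substitute the three cases of Lemma 4.1. ∎

For $\alpha=0$ the losses are bounded, and any no-regret algorithm over distributions on $\Pi$ can replace Hedge.

**Convex Surrogate Case.** Algorithm 3.1 enumerates $\Pi$, but the refund also works with online convex optimization. Suppose deterministic policies $h_\theta$ have a surrogate loss $\ell(s,\theta)$ that is convex in $\theta$ and at least the 0-1 loss. For $\rho<1$, run $h_{\theta_i}$ and give the online learner the convex function
$$f_i(\theta)=\sum_{t:\,a_t=y_t}(\ell(s_t,\theta)-\rho)_++\sum_{t:\,a_t\ne y_t}(\ell(s_t,\theta)-\rho).$$
Then $f_i(\theta_i)$ is at least $1-\rho$ times the number of mistakes. Also
$$f_i(\theta)\le\sum_t\big[\ell(s_t,\theta)-\rho I(h_\theta(x_t)\ne a_t)\big],$$
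because $a_t=y_t\ne h_\theta(x_t)$ implies $\ell(s_t,\theta)\ge1$.

The proof of Lemma 2.1 holds with mistakes replaced by $\ell$. Suppose $h_\theta$ has reproduction number at most $\rho$ and expected total loss $M_\ell(\theta)$, both measured in $\ell$. Expected average regret $\gamma$ then gives $\mathbb EM(\hat\pi)\le(M_\ell(\theta)+\gamma)/(1-\rho)$ for a uniformly chosen iterate. For an SVM, this amounts to lowering the target margin to $1-\rho$ on examples that were classified correctly when they were collected.

## 5 LOWER BOUNDS

Throughout this section $K=2$. We draw a problem at random from a family that shares one class $\Pi$. A lower bound on the average loss then holds for some member of the family.

### 5.1 Arbitrary Policies

**Theorem 5.1.** *Consider any algorithm using $n$ trajectories. In each case below there is a problem with $|\Pi|\le2^T$ in which a minimizer $h$ of $M$ over $\Pi$ has $\rho(h)\le\rho$ and the stated bounds hold.*

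*(a) If $0\le\rho\le1$ and $\Lambda=\ln((n+1)T)$, then*
$$M(h)\le1+\tfrac12(1-\rho)T+\sqrt{T\Lambda/2}\qquad\text{and}\qquad\mathbb EM(\hat\pi)\ge\tfrac12(T-1).$$

*(b) If $\rho>1$ and the integer $\nu\ge1$ are fixed and $n\le T^\nu$, then*
$$M(h)\le4\nu+1\qquad\text{and}\qquad\mathbb EM(\hat\pi)\ge(\tfrac12-o(1))T.$$

In the construction, the system holds a credit which it spends to cause mistakes. It earns $\rho$ whenever the learner departs from a secret policy. The learner gets no information about the secret until the credit runs low.

**Construction.** Divide the $T$ steps into rounds. Round $j$ has a price $r_j$ and an independent secret action string $z_j$. There are two kinds of round.

* A *coin round* has length 1 and price $1/2$. Its secret is a uniform bit. The expert's action is a fresh fair coin.
* A *needle round* has length $k$ and price 1. Its secret is uniform among the $k$ strings containing a single 1. The expert plays 0 throughout.

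The credit starts at $c_0=B\ge1$ and evolves by
$$c_j=c_{j-1}-r_j+\rho\,I(\text{the actions in round }j\text{ differ from }z_j).$$
The system starts alive. If it is alive before round $j$, it stays alive for that round with probability $\min\{1,(c_{j-1})_+/r_j\}$. Otherwise it dies permanently, and the expert plays 0 from then on.

The state consists of the time, the past actions, the alive flag and the expert's current coin. Everything except the coin is observed. The policy $h_z$ plays the strings $z_j$ while the system is alive and 0 afterwards. Let $\Pi$ contain $h_z$ for every possible secret $z$.

**Lemma 5.1.** *In the system with secret $z$, the policy $h_z$ minimizes $M$ over $\Pi$, and satisfies $M(h_z)\le B$ and $\rho(h_z)\le\rho$.*

*Proof.* Every member of $\Pi$ makes $r_j$ expected mistakes in a live round $j$. We claim that if $h_z$ takes over a live system after round $j$ with credit $c$, it makes $\min\{c_+,\sum_{i>j}r_i\}$ further mistakes in expectation.

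This follows by backward induction. If $c\ge r_{j+1}$, the policy pays $r_{j+1}$ and the credit falls by the same amount. If $c<r_{j+1}$, it pays $r_{j+1}$ with probability $c_+/r_{j+1}$, and the system is dead afterwards. Taking $j=0$ gives $M(h_z)\le B$.

A forced action does not affect the later mistakes of $h_z$ within the same round. It raises the credit at the end of that round by at most $\rho$. The expression in the claim is 1-Lipschitz in $c$, so $\rho(h_z)\le\rho$.

Finally, any other member of $\Pi$ pays the same prices and has at least as much credit at every round. It therefore survives each round with at least the same probability. ∎

Let $\phi$ be the maximum, over fixed action sequences, of $\Pr_z(\min_jc_j<1)$.

**Lemma 5.2.** *If there are $T'$ coin rounds, then $\mathbb EM(\hat\pi)\ge\frac{T'}2\big(1-(n+1)\phi\big)$, where the expectation includes $z$.*

*Proof.* Consider a reference system that never dies. Run the $n$ training trajectories and one test trajectory of $\hat\pi$ in it. All these actions are independent of $z$. With probability at least $1-(n+1)\phi$, the credit therefore stays at least 1 along all $n+1$ action sequences.

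Couple the true and reference systems using the same randomness. On this event the two runs coincide, so the true test trajectory stays alive. In each live coin round, the conditional probability of a mistake is $1/2$. ∎

*Proof of Theorem 5.1.* (a) Use $T$ coin rounds and $B=1+\frac12(1-\rho)T+\sqrt{T\Lambda/2}$. Fix the actions. The number $D_j$ of departures from the secret in the first $j$ rounds is a sum of independent fair bits, and
$$c_j=B-\tfrac12(1-\rho)j+\rho(D_j-j/2).$$
So $c_j<1$ requires $D_j-j/2<-\sqrt{T\Lambda/2}$. Hoeffding's maximal inequality gives $\phi\le e^{-\Lambda}$. Apply Lemmas 5.1 and 5.2.

(b) Use $G=\lfloor T^{1/4}\rfloor$ needle rounds of length $k=\lceil\sqrt T\rceil$, followed by $T-Gk=(1-o(1))T$ coin rounds. Set $B=4\nu+1$ and fix the actions.

The needle secrets are matched independently, each with probability at most $1/k$. The probability of at least $B$ matches is thus at most $(G/k)^B\le T^{-\nu-1/4}$. A match lowers the credit by 1, and a miss raises it by $\rho-1$. With fewer than $B$ matches, the credit stays at least 1 during the needle rounds and ends at $1+(\rho-1)(G-B)$ or more.

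In the coin rounds, the credit has independent increments $Y$ with mean $(\rho-1)/2$ and range $\rho$. Hoeffding's lemma gives $\mathbb Ee^{-\zeta Y}\le1$ for $\zeta=4(\rho-1)/\rho^2$. By the maximal inequality for nonnegative supermartingales, the partial sums of these increments ever fall below $-x$ with probability at most $e^{-\zeta x}$. Hence
$$\phi\le T^{-\nu-1/4}+e^{-\zeta(\rho-1)(G-B)}=o(T^{-\nu}).$$
Apply Lemmas 5.1 and 5.2 again. ∎

By part (a), improving on $1/(1-\rho)$ by any fixed amount requires $e^{\Omega(T)}$ trajectories. So does achieving any constant ratio at $\rho\ge1$.

### 5.2 Stationary Policies

The policy of Theorem 3.2 remembers its earlier actions through $W$. We now show that a system can exploit a policy without memory. It first locates a place where the policy is indecisive, and then keeps it there.

**Theorem 5.2.** *Let $k=\lceil\log_2((n+1)T+2)\rceil\le T$. For any algorithm that uses $n$ trajectories and returns a stationary, possibly stochastic, policy, there is a problem with $|\Pi|\le2^k$ and an $h\in\Pi$ such that*
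$$\rho(h)\le1,\qquad M(h)=k/2,\qquad\mathbb EM(\hat\pi)\ge\frac T{8k}-2.$$

*Proof.* Let $Z=2^k$. The observations are the integers $0,\dots,Z$, and the rest of the state is hidden. The class consists of the thresholds $h_z(x)=I(x\ge z)$ for $2\le z\le Z-1$. The secret $z$ is uniform in this range.

The first $k$ steps perform a binary search, starting from the interval $[0,Z]$. The system shows the midpoint. Action 1 makes it the new upper endpoint, and action 0 makes it the new lower endpoint. The expert's actions in this phase are fresh fair coins. The search ends at an interval $[v-1,v]$.

The remaining steps show $v-1$ and $v$ alternately. If $v\in\{1,z,Z\}$, the expert plays $h_z(x_t)$. Otherwise it plays $y_t=a_{t-1}$.

Under $h_z$ the search ends at $v=z$, so $M(h_z)=k/2$. If $v\notin\{1,z,Z\}$, then $h_z(v-1)=h_z(v)$. Thus, whenever $h_z$ takes over, it makes at most one mistake in the second phase. It follows that $F^{h_z}_t(s,a)-(k-t)_+/2$ always lies in $[0,1]$, and so $\rho(h_z)\le1$.

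Define a reference system by dropping the exception for $v=z$. It does not depend on $z$, since the second-phase labels are all 0 when $v=1$ and all 1 when $v=Z$. Over training and one test trajectory, the two systems can be coupled to agree except with probability $(n+1)/(Z-2)\le1/T$. Their expected test losses therefore differ by at most 1.

Now fix a stationary policy $\pi$ in the reference system, and let $\delta=1/(2k)$. At each search step, the chance of taking an action of probability less than $\delta$ is at most $\delta$. So with probability at least $1/2$, no such action is taken. On this event, $q_0=\pi(0\mid v-1)\ge\delta$ if $v>1$, and $q_1=\pi(1\mid v)\ge\delta$ if $v<Z$.

Split the second phase into $\lfloor(T-k)/2\rfloor$ consecutive pairs of steps. On the event above, each pair contains a mistake with probability at least $\delta$:

* If $v=1$ or $v=Z$, this follows from $q_1\ge\delta$ or $q_0\ge\delta$ respectively.
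* Otherwise, the second step is a mistake when the two actions differ. This has probability $q_0q_1+(1-q_0)(1-q_1)$. The expression is affine in each variable and is at least $\delta$ at the four corners of $[\delta,1]^2$.

The loss in the reference system is thus at least $\frac1{4k}\lfloor(T-k)/2\rfloor\ge\frac T{8k}-1$. ∎

*Proof of Theorem 3.3.* Let $T$ be large. Since $\ln|\Pi|\le T$, the budget $T^\nu$ suffices for Theorem 2.1, for Theorem 3.1 whenever $1-\rho\ge T^{-1/2}$, and for Theorem 3.2 with $L=\ln T$. These give the upper bounds $T$, $1/(1-\rho)$ and $4\sqrt{T/\ln T}$, the last for all $\rho\le1$.

For $\rho\le1$, Theorem 5.1(a) gives
$$R_T(\rho)\ge\frac{1-3/T}{1-\rho+\sqrt{2\Lambda/T}+2/T},\qquad\Lambda=\Theta(\log T).$$
For $\rho>1$, Theorem 5.1(b) gives $R_T(\rho)=\Omega(T)$. The claim about stationary policies is Theorem 5.2 with $k=\Theta(\log T)$. ∎

## 6 FUTURE WORK

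The reproduction number of the best policy determines the worst-case approximability of (1), and a reduction to no-regret learning attains the optimal ratio up to and including the threshold. We have not determined whether the factor 2 for deterministic policies in Theorem 3.1 or the factor $K$ in Theorem 3.2 is necessary. The convex version of the reduction covers only $\rho<1$, so an efficient method at the threshold remains to be found. Our results are theoretical, and it would be useful to measure $\rho$ and test the refund on sequence labeling and control tasks.
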